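# Randomized and Derandomized Additive Preconditioning with Small Displacement Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pan, Qian and Zheng proved that adding a product of two scaled Gaussian matrices of width $r$ preconditions an $n\times n$ matrix of numerical nullity $r$, and they asked whether the factors can be structured. We extend their theorem to factors made of any number $d\le r$ of Gaussian Toeplitz blocks, with no oversampling. For fixed $r$, and for an input whose $r$ smallest singular values are small enough, the resulting condition number is likely to be $O(n^{2\lceil r/d\rceil-1}\sigma_1/\sigma_{n-r})$.

We also prove lower bounds, over complex inputs, for all preprocessors of bounded rank and displacement rank at most $2d$ that are drawn independently of the input. Our exponent is exactly optimal where the input and the preprocessor are positive semidefinite. In general it is optimal within $1/2$ if $d$ divides $r$.

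Preprocessors that depend on a Toeplitz-like input can do exponentially better. Under a polynomial gap assumption, we construct from the trailing singular spaces a complex preprocessor of rank $r$ that yields condition number $O(rn\,\sigma_1/\sigma_{n-r})$ and increases the displacement rank by at most a factor polylogarithmic in $n\sigma_1/\sigma_{n-r}$. For a Toeplitz input this preprocessor is circulant.

**Key Words:** Additive preconditioning, Numerical nullity, Random Toeplitz matrices, Displacement rank, Lower bounds, Derandomization

## 1 Introduction

### 1.1 Additive preprocessing and the loss of structure

Let $A$ be an $n\times n$ matrix with $\|A\|=1$ whose $r$ smallest singular values are negligible, and write $\sigma=\sigma_{n-r}(A)$. The main theorem of Pan, Qian and Zheng [PQZ11, Corollary 4.3] concerns the matrix $C=A+UV^T$ for scaled $n\times r$ Gaussian matrices $U$ and $V$. It states that $\kappa(C)$ is likely to have order $1/\sigma$, up to a factor depending on the dimensions.

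This preprocessing can add about $2r$ to the displacement rank of $A$, which governs the cost of computing with Toeplitz-like matrices. Structured factors would reduce the damage. They performed well in the tests of [PQZ11], but the proof does not cover them, and Remark 4.6 of that paper asks for such an extension. We supply it and estimate how the attainable condition number depends on the displacement rank.

### 1.2 Preprocessors made of Gaussian Toeplitz blocks

Let each of $U$ and $V$ consist of $d$ independent Gaussian Toeplitz blocks of nearly equal widths, with $r$ columns overall, and be scaled to norm one. Write
$$q=\lceil r/d\rceil,\qquad K=c\,nd\,(cn/q)^{2q-2}. \tag{1.1}$$
For every $s\in(0,1)$ there is a constant $c=c(s)$ such that
$$\text{Probability}\{\kappa(A+UV^T)>20tK/\sigma\}\le t^{-s}$$
whenever $t\ge1$ and $\sigma_{n-r+1}(A)\le\sigma/(10tK)$ (Theorem 4.1).

The case $d=r$ is the Gaussian theorem of [PQZ11], with $K=cnr$. The case $d=1$ covers Toeplitz factors. The preprocessor involves $O(dn)$ random parameters. Its displacement rank is at most $2d+2$, and at most $2d$ if the blocks are cut from $n\times n$ circulant matrices.

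The assumption on $\sigma_{n-r+1}(A)$ can be dropped, with a weaker tail estimate, if $A$ is positive semidefinite and $V=U$. It can be dropped for any $A$ if we also rescale the preprocessor and square the factor $tK$.

### 1.3 The limits of oblivious structured preprocessing

Call a random preprocessor *oblivious* if its distribution does not depend on $A$. In Section 5 we consider all oblivious preprocessors of rank at most $k$ and displacement rank at most $2d$, for $d\le r\le k$, applied to complex inputs of nullity $r$ with $\sigma\ge1/3$. The best condition number that they ensure with probability $2/3$ behaves as follows (Corollary 5.1).

- For fixed $d,r,k$ it is $\Theta(n^{2\lceil r/d\rceil-1})$ if the inputs and the preprocessors are positive semidefinite. Without this restriction it lies between the orders $n^{2r/d-3/2}$ and $n^{2\lceil r/d\rceil-1}$.
- For $k\le n^{1-\epsilon}$ and fixed $\epsilon>0$, it is polynomial in $n$ if and only if $r/d$ is bounded.
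- For fixed $d$, $k=r\to\infty$ and $r/n\to0$, its logarithm is $(2+o(1))(r/d)\log(n/r)$.

Gaussian Toeplitz blocks attain all these upper bounds.

### 1.4 Derandomization with preserved structure

The exponential growth in $r/d$ occurs already for circulant inputs, but it is caused by obliviousness. Suppose $A$ has displacement rank $\delta$ and $\sigma_{n-r+1}(A)\le\sigma/(10rn)$. Theorem 6.1 constructs a complex matrix $P$ of rank $r$ and displacement rank $O(\delta\log n\log(n/\sigma))$ such that $\kappa(A+P)\le20rn/\sigma$. If $A$ is a Toeplitz matrix, then so is $A+P$. The construction uses the trailing singular spaces of $A$, and we make no claim about its computational cost.

### 1.5 Related and further works

Additive preprocessing was studied in [PIMR10], [PQZ11], [SGG15], [PZ17] and [SS21]. For unstructured Gaussian factors, Shah and Silwal [SS21] bound the norm of the inverse by order $nr/\sigma$. Pan and Zhao [PZ17] treat subsampled Fourier factors of width of order $(r+\log n)\log r$, and more general structured factors for average inputs. The perturbations of [CDDR26] use $O(n)$ random numbers but are not required to have small rank or small displacement rank. We know of no published worst-case bound for Toeplitz factors of width exactly $r$, and of no published lower bound for all oblivious preprocessors of a given displacement rank.

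The closest work to Section 3 concerns random block Krylov matrices [PV21], [N22], [CEMMR25]. In particular [CEMMR25, Theorem 4.1] bounds the smallest singular value of a square Krylov matrix of depth $q$ through the power $6(q-1)$ of an eigenvalue gap. It applies to an invariant subspace of a symmetric matrix. We need an arbitrary subspace and the exact power $q-1$. Our reduction from many blocks to one is due to Peng and Vempala [PV21], and we combine it with averaging over a random direction as in [SST06].

Our lower bounds use the decay of singular values under displacement structure [BT17]. The hard subspaces are suggested by the ill conditioning of contiguous Fourier submatrices [B22]. Section 6 uses submatrices of maximal volume [GTZ97], off-diagonal compression of Toeplitz-like matrices in the Fourier basis [CGSXZ07], [BKW25], and the link between interlacing and low-rank modifications (cf. [GR09]).

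We leave open the factor $\sqrt n$ between our general bounds where $d$ divides $r$, the exact general exponent where it does not, and the optimal exponent for real inputs.

### 1.6 Organization of the paper

Section 2 contains definitions and auxiliary results. In Section 3 we estimate the conditioning of the product of a fixed matrix with Gaussian Toeplitz blocks. We deduce the upper bounds in Section 4, prove the lower bounds in Section 5, and treat preprocessors that depend on the input in Section 6.

## 2 Definitions and basic results

### 2.1 Notation

We write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, $M^H$ for the Hermitian transpose, $M^+$ for the pseudo-inverse, and $\mathcal R(M)$ for the range. We set $\sigma_j(M)=0$ for $j>\operatorname{rank}M$, and $\kappa(M)=\infty$ for a singular square matrix. A matrix $S$ is *orthonormal* if $S^HS=I$.

For a random scalar or matrix $Y$ write $\langle Y\rangle_p=(\mathbb E\|Y\|_F^p)^{1/p}$. A standard complex Gaussian variable has density $\pi^{-1}e^{-|\zeta|^2}$. The letter $c$ denotes positive constants that depend at most on the moment exponents and may change from line to line.

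### 2.2 Displacement rank and Gaussian Toeplitz blocks

Let $Z$ be the $n\times n$ cyclic shift, $(Z\mathbf x)_i=x_{i-1\bmod n}$. The *displacement rank* of $M$ is $\operatorname{dr}(M)=\operatorname{rank}(ZM-MZ)$. It is zero for circulant matrices and at most two for Toeplitz matrices.

Write $\omega=\exp(2\pi\sqrt{-1}/n)$, $F=n^{-1/2}(\omega^{lj})_{l,j=0}^{n-1}$ and $D=\operatorname{diag}(\omega^l)$, so that $Z=F^HDF$. For a set $\mathcal I$ of residues modulo $n$, let $\Phi_{\mathcal I}$ consist of the corresponding columns of $F^H$, and let $D_{\mathcal I}=\operatorname{diag}(\omega^l)_{l\in\mathcal I}$. An *arc* is a set of cyclically consecutive residues. If $i$ and $l$ are at cyclic distance $h$, then
$$4h/n\le|\omega^i-\omega^l|\le2\pi h/n. \tag{2.1}$$

**Lemma 2.1** (cf. [BT17]). *Let $D_1,D_2$ be diagonal, $\operatorname{rank}(D_1Y-YD_2)\le e$, and $\|D_1-aI\|\,\|(D_2-aI)^{-1}\|\le\theta$ for a scalar $a$. Then $\sigma_{me+1}(Y)\le\theta^m\|Y\|$ for all integers $m\ge0$.*

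*Proof.* The map $Y\mapsto(D_1-aI)Y(D_2-aI)^{-1}$ changes $Y$ by a matrix of rank at most $e$, preserves the rank hypothesis, and multiplies the norm by at most $\theta$. Apply it $m$ times. □

**Definition 2.1.** Let $1\le d\le r<n\le N\le2n$ and $q=\lceil r/d\rceil$. A *Gaussian Toeplitz block* of width $w$ is the $n\times w$ matrix $(g_{i-j\bmod N})_{i,j}$ for a standard Gaussian vector $\mathbf g\in\mathbb R^N$. We write $U\in\mathcal T^{n\times r}_{d,N}$ if $U=(U_1\mid\dots\mid U_d)$ consists of $d$ independent such blocks whose widths are $q$ or $q-1$ and sum to $r$.

For $N=n$ the blocks are formed by columns of circulant matrices. For $N=n+q-1$ all diagonals of a block are independent, as in [PQZ11, Section 2.8].

**Fact 2.1.** *If $U,V\in\mathcal T^{n\times r}_{d,N}$, then $\operatorname{dr}(UV^T)\le2d+2$. If $N=n$, then $\operatorname{dr}(UV^T)\le2d$.*

*Proof.* Let $B$ be the $r\times r$ downshift matrix. Then
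$$ZUV^T-UV^TZ=(ZU-UB)V^T-U(Z^TV-VB^T)^T.$$
For $N=n$ the matrix $ZU-UB$ vanishes outside the last columns of the blocks, and $Z^TV-VB^T$ vanishes outside their first columns. For $N>n$ each of them can have one more nonzero row. □

### 2.3 The inverse of a preprocessed matrix

The next formula is a form of the factorization in [PQZ11, Theorem 4.1].

**Lemma 2.2.** *Let $A_0$ have rank $n-r$, and let $S$ and $T$ be orthonormal bases of its left and right null spaces. Suppose the $r\times r$ matrices $S^HU$ and $V^HT$ are nonsingular. Write $E_U=I-U(S^HU)^{-1}S^H$ and $E_V=I-T(V^HT)^{-1}V^H$. Then*
$$(A_0+UV^H)^{-1}=E_VA_0^+E_U+T(V^HT)^{-1}(S^HU)^{-1}S^H. \tag{2.2}$$

*Proof.* We have $(A_0+UV^H)E_V=A_0$ and $A_0A_0^+E_U=(I-SS^H)E_U=E_U$. Multiplying the second term of (2.2) by $A_0+UV^H$ gives $I-E_U$. □

In the next corollary and in Sections 4 and 6 we assume that $\|A\|\le1$ and $\sigma=\sigma_{n-r}(A)>0$. We fix an SVD of $A$, let $S$ and $T$ consist of the last $r$ left and right singular vectors, and obtain $A_0$ by setting the last $r$ singular values to zero.

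**Corollary 2.1.** *Let $\|U\|=\|V\|=1$, $\alpha=\|(S^HU)^{-1}\|$ and $\beta=\|(V^HT)^{-1}\|$. Then $\|(A_0+UV^H)^{-1}\|\le5\alpha\beta/\sigma$. If $\sigma_{n-r+1}(A)\le\sigma/(10\alpha\beta)$, then $\kappa(A+UV^H)\le20\alpha\beta/\sigma$.*

*Proof.* Since $\alpha,\beta\ge1$, we have $\|E_U\|\le2\alpha$ and $\|E_V\|\le2\beta$, and (2.2) gives the first bound. Under the extra assumption, replacing $A_0$ by $A$ at most halves the smallest singular value. Finally $\|A+UV^H\|\le2$. □

### 2.4 Moments of Gaussian polynomials

We use three standard estimates.

- **(G1)** A real polynomial $h$ of degree at most $m$ in independent standard Gaussian variables satisfies $\langle h\rangle_p\le(p-1)^{m/2}\langle h\rangle_2$ for $p\ge2$ [J97, Chapter 5]. Minkowski's inequality in $L^{p/2}$ extends this to complex matrices of such polynomials.
- **(G2)** For fixed matrices $R_l$, independent uniform signs $\epsilon_l$ and $s>0$, we have $(\sum_l\|R_l\|_F^2)^{1/2}\le c\langle\sum_l\epsilon_lR_l\rangle_s$ [LT91, Theorem 4.7].
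- **(G3)** A standard Gaussian matrix $G$ with at most $n$ rows and columns satisfies $\langle\|G\|\rangle_p\le c\sqrt n$ [DS01].

**Lemma 2.3.** *Let $0<s<1$ and let all coefficients below be complex. Then $\mathbb E|h|^{-s}\le\frac{15}{1-s}\,\nu^{-s}$ in each of the following cases:*

*(a) $h=a+\mathbf w^T\mathbf g$ for a real standard Gaussian vector $\mathbf g$, and $\nu=\|\mathbf w\|$;*

*(b) $h=a+b_1\zeta+b_2\bar\zeta+b_3|\zeta|^2$ for a standard complex Gaussian variable $\zeta$, and $\nu=\max_i|b_i|$.*

*Proof.* By integration it suffices to show that Probability$\{|h|\le\epsilon\nu\}\le15\epsilon$. In case (a) this holds because the real or the imaginary part of $\mathbf w$ has norm at least $\nu/\sqrt2$.

In case (b) write $h=a+\beta_1x+\beta_2y+\beta_3(x^2+y^2)$, where $\zeta=x+y\sqrt{-1}$. Then $\max_i|\beta_i|\ge\nu$. Dividing by the largest $\beta_i$ and taking real parts, we may assume that the coefficients are real and that some $\beta_i$ equals one.

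For $\rho\ge1$ consider the set $\{|h|\le\epsilon,\ |\zeta|\le\rho\}$. If $|\beta_3|\ge1/(4\rho)$, it lies in an annulus or disc of area at most $8\pi\rho\epsilon$. Otherwise one partial derivative of $h$ is at least $1/2$ throughout the disc $|\zeta|\le\rho$, and the area is at most $8\rho\epsilon$. Hence the probability is at most $\sum_{\rho=1}^\infty8\rho\epsilon\,e^{-(\rho-1)^2}\le15\epsilon$. □

## 3 Conditioning of products with Gaussian Toeplitz blocks

### 3.1 A single block

Let $U$ be a Gaussian Toeplitz block of width $q$, let $S\in\mathbb C^{n\times q}$ be a fixed orthonormal matrix, and write $M=S^HU$ and $m=q-1$. We compare both $\det M$ and the adjugate $\operatorname{adj}M$ with one deterministic quantity $\mu$, which cancels in their ratio.

Pad $S$ with zeros to $N$ rows. In this subsection take $\omega$, $F$ and (2.1) with $N$ in place of $n$. Then
$$M=X\operatorname{diag}(\zeta_l)\,W,\qquad X=(FS)^H,\quad(\zeta_l)=F\mathbf g,\quad W=(\omega^{lj})_{0\le l<N,\;0\le j<q}.$$
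The columns $\mathbf x_l$ of $X$ satisfy $\sum_l\mathbf x_l\mathbf x_l^H=I$, and so $\sum_l\|\mathbf x_l\|^2=q$.

We have $\zeta_{-l}=\bar\zeta_l$. Call the sets $\{l,-l\}$ *classes*. Variables from different classes are independent. They are standard real Gaussian in classes of size one and standard complex Gaussian in classes of size two.

For an index set $\mathcal J$ write $\zeta_{\mathcal J}=\prod_{l\in\mathcal J}\zeta_l$, and let $X_{\mathcal J}$ and $W_{\mathcal J}$ consist of the corresponding columns of $X$ and rows of $W$. By the Cauchy–Binet formula,
$$\det M=\sum_{|\mathcal I|=q}\gamma_{\mathcal I}\,\zeta_{\mathcal I},\qquad\gamma_{\mathcal I}=\det X_{\mathcal I}\det W_{\mathcal I}.$$
Define
$$\mu^2=\max_{|\mathcal J|=m}\ \sum_{i\notin\mathcal J}|\gamma_{\mathcal J\cup\{i\}}|^2. \tag{3.1}$$
We have $\mu>0$, because $X$ has rank $q$ and every Vandermonde matrix $W_{\mathcal I}$ is nonsingular.

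**Lemma 3.1.** *For $0<s<1$ we have $\mathbb E|\det M|^{-s}\le\big(\frac{15}{1-s}\big)^q(\sqrt q/\mu)^s$.*

*Proof.* Let $\mathcal J$ attain the maximum in (3.1). At most $m$ indices $i\notin\mathcal J$ lie in classes that meet $\mathcal J$. Hence one of the following holds:

(i) one such index satisfies $|\gamma_{\mathcal J\cup\{i\}}|^2\ge\mu^2/q$;

(ii) the sum in (3.1) over all the other indices is at least $\mu^2/q$.

Put $\mathcal J'=\mathcal J\cup\{i\}$ in case (i) and $\mathcal J'=\mathcal J$ in case (ii).

Start with $f=\det M$, and take a class $\mathcal C$ that meets $\mathcal J'$. As a function of the variables of $\mathcal C$, the polynomial $f$ has one of the forms in Lemma 2.3. Let $f_1$ be the coefficient of the monomial $\zeta_{\mathcal J'\cap\mathcal C}$ in that form. It is a polynomial in the other variables. Conditioning on them gives
$$\mathbb E|f|^{-s}\le\tfrac{15}{1-s}\,\mathbb E|f_1|^{-s}.$$
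Repeat this for all classes that meet $\mathcal J'$. There are at most $m$ of them.

In case (i) we end with the constant $\gamma_{\mathcal J'}$. In case (ii) we end with a linear form in the $\zeta_i$ whose coefficient vector has norm at least $\mu/\sqrt q$. Since $F$ is unitary, Lemma 2.3(a) completes the proof. □

**Lemma 3.2.** *For $m\ge1$ we have $\langle\operatorname{adj}M\rangle_2\le q\mu\,(7N/m)^m$.*

*Proof.* Up to signs and order, the entries of $\operatorname{adj}M$ are the $m\times m$ minors of $M$. By the Cauchy–Binet formula these form the matrix
$$\sum_{|\mathcal J|=m}\zeta_{\mathcal J}\,\mathbf a_{\mathcal J}\mathbf b_{\mathcal J}^T,$$
where $\mathbf a_{\mathcal J}$ and $\mathbf b_{\mathcal J}$ are the vectors of maximal minors of $X_{\mathcal J}$ and $W_{\mathcal J}$.

We first bound the coefficients. Write $\pi_{\mathcal J}(z)=\prod_{l\in\mathcal J}(z-\omega^l)$, and let $v_{\mathcal J}$ be the modulus of the Vandermonde determinant of the nodes $\omega^l$, $l\in\mathcal J$. Append the row $(1,z,\dots,z^m)$ to $W_{\mathcal J}$ and expand the determinant along this row. This shows that, in modulus, the entries of $\mathbf b_{\mathcal J}$ are the coefficients of $v_{\mathcal J}\pi_{\mathcal J}$. Therefore
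$$\|\mathbf b_{\mathcal J}\|\le2^mv_{\mathcal J},\qquad|\det W_{\mathcal J\cup\{i\}}|=v_{\mathcal J}\,|\pi_{\mathcal J}(\omega^i)|.$$

Let $\mathbf u$ be a unit vector orthogonal to the columns of $X_{\mathcal J}$, and put $p_i=|\mathbf u^H\mathbf x_i|^2$. Then
$$|\det X_{\mathcal J\cup\{i\}}|^2=p_i\|\mathbf a_{\mathcal J}\|^2,\qquad\sum_{i\notin\mathcal J}p_i=1,\qquad p_i\le\|\mathbf x_i\|^2.$$
Thus (3.1) gives $\|\mathbf a_{\mathcal J}\|^2v_{\mathcal J}^2\sum_{i\notin\mathcal J}p_i|\pi_{\mathcal J}(\omega^i)|^2\le\mu^2$. Write $\lambda_{il}=|\omega^i-\omega^l|^{-1}$ for $l\ne i$, and $\lambda_{ii}=0$. Jensen's inequality for the convex function $y^{-1/2}$ yields
$$\|\mathbf a_{\mathcal J}\|\,\|\mathbf b_{\mathcal J}\|\le2^m\mu\sum_{i\notin\mathcal J}\frac{p_i}{|\pi_{\mathcal J}(\omega^i)|}\le2^m\mu\sum_i\|\mathbf x_i\|^2\prod_{l\in\mathcal J}\lambda_{il}. \tag{3.2}$$

Next we sum over $\mathcal J$. For any two index sets, the expectation $\mathbb E\,\zeta_{\mathcal J}\bar\zeta_{\mathcal J'}$ factors over the classes, and every factor is nonnegative. Hence the second moment of a linear combination of the $\zeta_{\mathcal J}$ cannot decrease if we replace its coefficients by their norms, increase them, or add terms with nonnegative coefficients. By (3.2) and the triangle inequality, for every $\tau>0$,
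$$\langle\operatorname{adj}M\rangle_2\le2^m\mu\,\tau^{-m}\sum_i\|\mathbf x_i\|^2\Big\langle\prod_l(1+\tau\lambda_{il}\zeta_l)\Big\rangle_2. \tag{3.3}$$

Let $a,b\ge0$. In a class of size one, $\mathbb E(1+a\zeta)^2=1+a^2$. In a class of size two,
$$\mathbb E|(1+a\zeta)(1+b\bar\zeta)|^2=1+(a+b)^2+2a^2b^2\le(1+2a^2)(1+2b^2).$$
Choose $\tau=m/N$. By (2.1) we have $2\tau^2\lambda_{il}^2\le m^2/(8h^2)$ at cyclic distance $h$, and each distance occurs at most twice. By Euler's product for $\sinh$, the last factor in (3.3) is at most
$$\prod_{h=1}^\infty\Big(1+\frac{m^2}{8h^2}\Big)=\frac{\sinh(\pi m/\sqrt8)}{\pi m/\sqrt8}\le3.1^m.$$
It remains to substitute $\sum_i\|\mathbf x_i\|^2=q$. □

**Theorem 3.1.** *The matrix $M$ is nonsingular with probability one, and $\langle M^{-1}\rangle_s\le c\,(cn/q)^{q-1}$ for $0<s<1$.*

*Proof.* Lemma 3.1 gives nonsingularity. It also settles the case $q=1$, where $\mu=1$. For $q>1$ choose $s'\in(s,1)$ and $p\ge2$ such that $1/p+1/s'\le1/s$. Hölder's inequality, (G1) and the two lemmas give
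$$\langle M^{-1}\rangle_s\le\langle\operatorname{adj}M\rangle_p\,\langle1/\det M\rangle_{s'}\le(p-1)^{m/2}q^{3/2}\Big(\frac{7N}m\Big)^m\Big(\frac{15}{1-s'}\Big)^{q/s'}.$$
Now use the bounds $N/m\le4n/q$ and $q\le2^m$. □

### 3.2 Any number of blocks

**Theorem 3.2.** *Let $0<s<1$. For a suitable constant $c=c(s)$ in (1.1), every fixed orthonormal matrix $S\in\mathbb C^{n\times r}$ and $U\in\mathcal T^{n\times r}_{d,N}$ satisfy*
$$\mathbb E\big(\|U\|\,\|(S^HU)^{-1}\|\big)^s\le K^{s/2}.$$

*Proof.* Write $M=S^HU=(M_1\mid\dots\mid M_d)$. Fix $l$ and condition on all blocks except the $l$th. Choose an orthonormal matrix $Y$ of the same width as $M_l$ whose columns are orthogonal to the other blocks of $M$. Theorem 3.1 applies to $Y^HM_l=(SY)^HU_l$, and so this matrix is nonsingular with probability one. Thus the $l$th block of any null vector of $M$ vanishes. Since $l$ is arbitrary, $M$ is nonsingular with probability one.

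The $l$th block row of $M^{-1}$ is $R_l=(Y^HM_l)^{-1}Y^H$. For either width, $q$ or $q-1$, Theorem 3.1 gives
$$\langle R_l\rangle_s\le c\,(cn/q)^{q-1}.$$

Consider the $d'$ blocks of one width, and number them $1,\dots,d'$. Mixing their generating vectors by a real orthogonal $d'\times d'$ matrix preserves the distribution of $U$, and it mixes the $R_l$ by the same matrix. Hence for any fixed signs $\epsilon_l$ the sum $\sum_{l\le d'}\epsilon_lR_l$ is distributed as $\sqrt{d'}R_1$. Average over the signs, apply (G2), and add the contributions of the two widths. We obtain
$$\langle M^{-1}\rangle_s\le c\sqrt d\,(cn/q)^{q-1}. \tag{3.4}$$

For each $j$, the $j$th columns of the blocks form a standard Gaussian matrix $G_j$, and $\|U\|^2\le\sum_{j=1}^q\|G_j\|^2$. By (G3), $\langle\|U\|\rangle_p\le c\sqrt{qn}$ for $p\ge2$. Combine this by Hölder's inequality with (3.4), taken for an exponent in $(s,1)$, and absorb $\sqrt q$ into $c^{q-1}$. □

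## 4 Randomized structured additive preconditioning

**Theorem 4.1.** *Let $0<s<1$, $t\ge1$, and let $K$ be as in Theorem 3.2. Let $A\in\mathbb C^{n\times n}$, $\|A\|\le1$ and $\sigma=\sigma_{n-r}(A)>0$. Obtain $U$ and $V$ by scaling two independent matrices from $\mathcal T^{n\times r}_{d,N}$ to norm one.*

*(a) If $\sigma_{n-r+1}(A)\le\sigma/(10tK)$, then*
$$\text{Probability}\{\kappa(A+UV^T)>20tK/\sigma\}\le t^{-s}.$$

*(b) If $A$ is positive semidefinite, then*
$$\text{Probability}\{\kappa(A+UU^T)>10tK/\sigma\}\le t^{-s/2}.$$

*(c) With no further assumption on $A$,*
$$\text{Probability}\{\kappa(A+2tK\,UV^T)>27t^2K^2/\sigma\}\le2t^{-s/2}.$$

*Proof.* Define $\alpha$ and $\beta$ as in Corollary 2.1. They are independent, and by Theorem 3.2 their moments of order $s$ are at most $K^{s/2}$.

(a) By Markov's inequality, $\alpha\beta\le tK$ with probability at least $1-t^{-s}$. Apply Corollary 2.1.

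(b) We can take $S=T$. Both $A-A_0$ and $A_0+UU^T$ are positive semidefinite, and so
$$\sigma_n(A+UU^T)\ge\sigma_n(A_0+UU^T)\ge\sigma/(5\alpha^2).$$
Furthermore $\alpha^2\le tK$ with probability at least $1-t^{-s/2}$.

(c) Put $L=\sqrt{tK}\ge1$. With probability at least $1-t^{-s/2}$ we have $\beta\le L$, and hence $\|V^+\|\le L$. Fix such a matrix $V$ and write
$$C=A+2L^2UV^T=A'+U'V^T,\qquad A'=A(I-VV^+),\quad U'=2L^2U+A(V^+)^T.$$
If $V^T\mathbf x=\mathbf 0$, then $\mathbf x=E_V(I-TT^H)\mathbf x$, and so
$$\|A\mathbf x\|\ge\sigma\|(I-TT^H)\mathbf x\|\ge\sigma\|\mathbf x\|/(2L).$$
Thus $A'$ has null space $\mathcal R(V)$, and $\|(A')^+\|\le2L/\sigma$.

An orthonormal basis $S'$ of the left null space of $A'$ can be chosen independently of $U$. By Theorem 3.2, $\sigma_r(S'^HU)\ge1/L$ with probability at least $1-t^{-s/2}$. In that event $\sigma_r(S'^HU')\ge2L-L=L$ and $\|U'\|\le3L^2$.

Apply (2.2) to $A'$, $U'$ and $V$. The first factor there is now an orthogonal projector, and we obtain
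$$\|C^{-1}\|\le\frac{2L}\sigma(1+3L)+1\le\frac{9L^2}\sigma.$$
Finally $\|C\|\le3L^2$. □

**Remark 4.1.** Parts (b) and (c) only require $r$ to be an upper bound on the numerical nullity. In all three parts the preprocessor can be multiplied by a vector in $O(dn\log n)$ flops by means of FFT.

## 5 Lower bounds for oblivious preprocessors

Define the *defect* of a subspace $\mathbb L\subseteq\mathbb C^n$ to be $\dim(\mathbb L+Z\mathbb L)-\dim\mathbb L$. It does not change if we replace $Z$ by $Z^H=Z^{-1}$.

**Lemma 5.1.** *The defects $d_1$ of $\mathcal R(P)$ and $d_2$ of $\mathcal R(P^H)$ satisfy $d_1+d_2\le\operatorname{dr}(P)$.*

*Proof.* Let $\Pi_1$ and $\Pi_2$ be the orthogonal projectors onto the two spaces, and write $Y=ZP-PZ$. Then
$$(I-\Pi_1)Y(I-\Pi_2)=O,\quad(I-\Pi_1)Y\Pi_2=(I-\Pi_1)ZP,\quad\Pi_1Y(I-\Pi_2)=-PZ(I-\Pi_2).$$
The last two blocks have ranks $d_1$ and $d_2$. Since the first block vanishes, $\operatorname{rank}Y\ge d_1+d_2$. □

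In this section we fix integers $0\le j<r\le k<n/2$ and assume that
$$\theta=\frac{126\,rk}{(j+1)\,n}\le1. \tag{5.1}$$

**Lemma 5.2.** *Let $\Pi$ be the orthogonal projector onto a subspace $\mathbb L$ of dimension at most $k$ and defect $e$. Let $m\ge0$ be an integer with $me+j<r$, and let $\mathcal I$ be a uniformly random arc of $r$ residues. With probability at least $0.9$, the space $\mathcal R(\Phi_{\mathcal I})$ contains a unit vector $\mathbf y$ such that*
$$\|\Pi\mathbf y\|\le\sqrt{20rk/n}\ \theta^m.$$

*Proof.* The shift $Z$ maps $\mathbb L\cap Z^{-1}\mathbb L$, which has codimension $e$ in $\mathbb L$, isometrically into $\mathbb L$. Extend this map to a unitary operator on $\mathbb L$ and diagonalize it. We obtain an orthonormal basis $Q$ of $\mathbb L$ and a unitary diagonal matrix $B$ such that $\operatorname{rank}(ZQ-QB)\le e$. Hence $Y=\Phi_{\mathcal I}^HQ$ satisfies $\operatorname{rank}(D_{\mathcal I}Y-YB)\le e$.

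We have $\mathbb E\|Y\|_F^2\le rk/n$, and so $\|Y\|^2\le20rk/n$ with probability at least $0.95$.

Let $a=\omega^l$ for the first residue $l$ of the arc, and put $\rho=(j+1)/(20k)$. By (5.1), $\rho\ge2\pi/n$. At most $\rho n/2+1\le\rho n$ of the $n$th roots of unity lie within distance $\rho$ of a given point of the unit circle. Thus the expected number of diagonal entries of $B$ within distance $\rho$ of $a$ is at most $k\rho=(j+1)/20$. With probability at least $0.95$ there are at most $j$ of them.

Suppose both events hold, and delete the corresponding columns of $Y$. Since $\|D_{\mathcal I}-aI\|\le2\pi r/n\le\theta\rho$, Lemma 2.1 applies to the remaining matrix. Restoring the columns, we obtain
$$\sigma_r(Y)\le\sigma_{me+j+1}(Y)\le\theta^m\|Y\|.$$
Finally, $\sigma_r(Y)$ is the minimum of $\|\Pi\mathbf y\|$ over the unit vectors of $\mathcal R(\Phi_{\mathcal I})$. □

**Theorem 5.1.** *Assume (5.1), let $d\ge1$ be an integer, and write $m=\lceil(r-j)/d\rceil-1$. Let $P$ be any random matrix such that $\operatorname{rank}P\le k$ and $\operatorname{dr}(P)\le2d$. For each of the following bounds there is a fixed matrix $A\in\mathbb C^{n\times n}$ of nullity $r$, of the indicated type, for which the bound holds with probability at least $1/2$.*

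*(a) For a circulant orthogonal projector $A$,*
$$\kappa(A+P)\ge\frac14\sqrt{\frac n{20rk}}\ \theta^{-m}.$$

*(b) For a circulant orthogonal projector $A$, provided $P$ is positive semidefinite,*
$$\kappa(A+P)\ge\frac n{20rk}\,\theta^{-2m}.$$

*(c) For a matrix $A$ whose nonzero singular values lie in $[1/3,1]$, and for an absolute constant $c$,*
$$\kappa(A+P)\ge\frac{\sqrt n}{c\,rk}\,\theta^{\,2-2(r-j)/d}.$$

*Proof.* By averaging, it suffices to fix $P$ and to draw $A$ from a distribution that does not depend on $P$. Let $\mathcal I$ be a random arc of $r$ residues. Write $\Psi=\Phi_{\mathcal I^c}$, $A=\Psi H^{-1}\Psi^H$ and $C=A+P$, for a matrix $H$ specified below.

Define $\Pi_1,\Pi_2,d_1,d_2$ as in Lemma 5.1. Let unit vectors $\mathbf y,\mathbf x\in\mathcal R(\Phi_{\mathcal I})$ minimize $\epsilon_1=\|\Pi_1\mathbf y\|$ and $\epsilon_2=\|\Pi_2\mathbf x\|$.

Suppose the singular values of $H$ lie in $[1,3]$. Since $k+r<n$, the matrix $P$ has a nonzero null vector in $\mathcal R(\Psi)$. Therefore $\|C\|\ge1/3$ and $\|P\|\le\|C\|+1\le4\|C\|$. We also have $\|\mathbf y^HC\|\le\epsilon_1\|P\|$ and $\|C\mathbf x\|\le\epsilon_2\|P\|$. Hence
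$$\kappa(C)\ge\frac1{4\min\{\epsilon_1,\epsilon_2\}}. \tag{5.2}$$

(a) Take $H=I$. By Lemma 5.1 one of the defects $d_1,d_2$ is at most $d$. Combine Lemma 5.2 with (5.2).

(b) Take $H=I$. Now $d_1=d_2\le d$, $\|C\|\ge\|P\|$, and $\sigma_n(C)\le\mathbf y^HC\mathbf y\le\epsilon_1^2\|P\|$. Apply Lemma 5.2.

(c) Apply Lemma 5.2 to both spaces with $m_i=\lceil(r-j)/d_i\rceil-1$. If $d_i=0$, take $m_i$ as large as needed. Since $d_1+d_2\le2d$, we have $m_1+m_2\ge2(r-j)/d-2$. So with probability at least $0.8$,
$$\epsilon_1\epsilon_2\le\frac{20rk}n\,\theta^{\,2(r-j)/d-2}. \tag{5.3}$$

Take $H=2I+G/(c_1\sqrt n)$ for an independent standard complex Gaussian matrix $G$. By (G3) we can choose an absolute constant $c_1$ such that the singular values of $H$ lie in $[1,3]$ with probability at least $0.9$. We count all other outcomes as failures.

Condition on $\mathcal I$. If $\epsilon_1$ or $\epsilon_2$ exceeds $1/2$, then (5.2) already gives $\kappa(C)\ge1/(8\epsilon_1\epsilon_2)$. Otherwise put
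$$\mathbf x'=(I-\Pi_2)\mathbf x,\quad\mathbf y'=(I-\Pi_1)\mathbf y,\quad\mathbf u=\Psi^H\mathbf x',\quad\mathbf v=\Psi^H\mathbf y'.$$
Then $\|\mathbf x'\|\,\|\mathbf y'\|\ge3/4$, $\|\mathbf u\|\le\epsilon_2$, $\|\mathbf v\|\le\epsilon_1$, and
$$C\mathbf x'=\Psi H^{-1}\mathbf u,\qquad\mathbf y'^HC=\mathbf v^HH^{-1}\Psi^H.$$
We may assume that $\mathbf u,\mathbf v\ne\mathbf 0$, for otherwise $C$ is singular.

Let $\tilde C$ correspond to $\tilde H=H+z\,\mathbf u\mathbf v^H$, and suppose that $H,\tilde H,C,\tilde C$ are nonsingular. Then
$$C-\tilde C=z\,\Psi H^{-1}\mathbf u\,\mathbf v^H\tilde H^{-1}\Psi^H=z\,C\mathbf x'\,\mathbf y'^H\tilde C,$$
and therefore
$$\tilde C^{-1}-C^{-1}=z\,\mathbf x'\mathbf y'^H. \tag{5.4}$$

The coefficient $\xi$ of $G$ along $\mathbf u\mathbf v^H/(\|\mathbf u\|\|\mathbf v\|)$ is a standard complex Gaussian variable, independent of the orthogonal component of $G$. Fix that component. By (5.4), the values of $\xi$ for which $\|C^{-1}\|\le L$ form a set of diameter at most $\frac83Lc_1\sqrt n\,\epsilon_1\epsilon_2$. For $L=1/(10c_1\sqrt n\,\epsilon_1\epsilon_2)$ this set has probability at most $(4/15)^2<0.1$.

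Altogether, with probability at least $0.6$, the matrix $A$ has the required singular values, (5.3) holds, and $\kappa(C)\ge1/(c\sqrt n\,\epsilon_1\epsilon_2)$. □

To compare the upper and lower bounds, consider all complex $n\times n$ matrices $A$ of nullity $r$ whose nonzero singular values lie in $[1/3,1]$. Let $\kappa_*$ be the infimum of the numbers $L$ with the following property: some random matrix $P$, with $\operatorname{rank}P\le k$ and $\operatorname{dr}(P)\le2d$, satisfies Probability$\{\kappa(A+P)\le L\}\ge2/3$ for each such $A$. Define $\kappa_+$ in the same way, but with $A$ and $P$ positive semidefinite.

**Corollary 5.1.** *Let $1\le d\le r\le k$ and $n\to\infty$.*

*(a) For fixed $d,r,k$ we have $\kappa_+=\Theta(n^{2\lceil r/d\rceil-1})$, $\kappa_*=O(n^{2\lceil r/d\rceil-1})$ and $\kappa_*=\Omega(n^{2r/d-3/2})$.*

*(b) If $k\le n^{1-\epsilon}$ for a fixed $\epsilon>0$, then each of $\kappa_+$ and $\kappa_*$ is $n^{O(1)}$ if and only if $r/d=O(1)$.*

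*(c) If $d$ is fixed, $k=r\to\infty$ and $r/n\to0$, then both $\log\kappa_+$ and $\log\kappa_*$ equal $(2+o(1))(r/d)\log(n/r)$.*

*Proof.* Theorem 4.1(a,b) for $N=n$ and Fact 2.1 show that $\kappa_+$ and $\kappa_*$ are $O(K)$. This gives all the upper bounds. The lower bounds follow from Theorem 5.1(b,c) with the following choices of $j$.

In part (a) take $j=0$.

In part (b) take $j=\lfloor r/2\rfloor$. Then $\theta\le252n^{-\epsilon}$, and the lower bounds are $n^{\Omega(r/d)-O(1)}$.

In part (c) take $j=\lfloor\eta r\rfloor$ for a fixed $\eta\in(0,1)$, so that $\theta\le126r/(\eta n)$. Since $\log n=o(r\log(n/r))$, the logarithms of the lower bounds are at least $(2-2\eta-o(1))(r/d)\log(n/r)$. Let $\eta\to0$. □

## 6 Derandomized structured preprocessing

We now let the preprocessor depend on the input. We need unitary matrices of displacement rank one with prescribed nodes.

**Lemma 6.1.** *Let $\mathcal I$ and $\mathcal J$ be disjoint subsets of $\{0,\dots,n-1\}$ of equal size whose elements alternate. Then there is a unitary matrix $X$ with $\operatorname{rank}(D_{\mathcal I}X-XD_{\mathcal J})\le1$.*

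*Proof.* Map the unit circle onto the real line by a Möbius transformation $\psi$ whose pole is not a node. After exchanging the two sets if necessary, the images of the nodes satisfy $x_1<y_1<\dots<x_p<y_p$.

We use the classical converse of interlacing (cf. [HJ13, Section 4.3]). The numbers
$$w_i^2=\prod_l(y_l-x_i)\Big/\prod_{l\ne i}(x_l-x_i)$$
are positive. The matrix $\operatorname{diag}(x_i)+\mathbf w\mathbf w^T$ has the eigenvalues $y_l$, as one sees by evaluating its characteristic polynomial at the points $x_i$.

For its orthogonal eigenvector matrix $X$, the matrix $((x_i-y_l)X_{il})$ has rank one. Finally, $(\psi(a)-\psi(b))/(a-b)$ is the product of a nonvanishing function of $a$ and a nonvanishing function of $b$. Hence returning to the circle preserves this rank. □

**Theorem 6.1.** *Let $0<r<n$ and $\nu=r(n-r)+1$. Suppose $A\in\mathbb C^{n\times n}$, $\|A\|\le1$, $\sigma=\sigma_{n-r}(A)>0$, $\sigma_{n-r+1}(A)\le\sigma/(10\nu)$ and $\operatorname{dr}(A)=\delta$. Then there is a complex matrix $P$ of rank $r$ and norm one such that*
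$$\kappa(A+P)\le20\nu/\sigma,\qquad\operatorname{dr}(P)\le c\,\delta\log n\,\log(n/\sigma)$$
*for an absolute constant $c$. If $A$ is a Toeplitz matrix, then $P$ can be chosen circulant.*

*Proof.* Every orthonormal $n\times r$ matrix has an $r\times r$ submatrix whose inverse has norm at most $\sqrt\nu$ [GTZ97]. Apply this to $FS$ and $FT$. We obtain sets $\mathcal I$ and $\mathcal J$ of size $r$ such that
$$\|(S^H\Phi_{\mathcal I})^{-1}\|\le\sqrt\nu,\qquad\|(\Phi_{\mathcal J}^HT)^{-1}\|\le\sqrt\nu.$$
By Corollary 2.1, the matrix $P=\Phi_{\mathcal I}X\Phi_{\mathcal J}^H$ satisfies $\kappa(A+P)\le20\nu/\sigma$ for *every* unitary matrix $X$. Furthermore $\operatorname{dr}(P)=\operatorname{rank}(D_{\mathcal I}X-XD_{\mathcal J})$. It remains to choose $X$.

Suppose first that $A$ is a Toeplitz matrix, and let $J$ be the reflection matrix. Then $A=JA^TJ$, so $AA^H=J\,\overline{A^HA}\,J$ and $\mathcal R(S)=\mathcal R(J\bar T)$. The map $\mathbf x\mapsto J\bar{\mathbf x}$ multiplies each column of $F^H$ by a scalar of modulus one. Hence $\Phi_{\mathcal J}^HS$ and $\Phi_{\mathcal J}^HT$ have the same singular values. We can take $\mathcal I=\mathcal J$ and $X=I$, and then $P$ is circulant.

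In the general case we show that $\mathcal I$ and $\mathcal J$ have nearly the same number of elements in every arc. Write $\hat A=FAF^H$ and $\eta=\sigma/(10\nu)$.

*Step 1: the complementary submatrix.* Let $\Phi_{\mathcal J}^H\mathbf x=\mathbf 0$ and $\mathbf b=(I-\Phi_{\mathcal I}\Phi_{\mathcal I}^H)A_0\mathbf x$. Use the notation of Lemma 2.2 with $U=\Phi_{\mathcal I}$ and $V=\Phi_{\mathcal J}$. Then $E_U\mathbf b=A_0\mathbf x$, and so $E_VA_0^+E_U\mathbf b=\mathbf x$. Hence $\|\mathbf b\|\ge\sigma\|\mathbf x\|/(4\nu)$. Since $\|A-A_0\|\le\eta$, it follows that
$$\sigma_{n-r}(\hat A_{\mathcal I^c,\mathcal J^c})\ge\sigma/(4\nu)-\eta>\eta. \tag{6.1}$$

*Step 2: the off-diagonal blocks.* Let $\Gamma$ be a nonempty proper arc. Split each half of $\Gamma$ into groups on which the cyclic distance $h$ to $\Gamma^c$ satisfies $(5/4)^i\le h<(5/4)^{i+1}$. There are at most $b=O(\log n)$ groups.

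In a group $\Gamma'$, let $a$ be the node nearest to $\Gamma^c$. By (2.1),
$$\|D_{\Gamma'}-aI\|\,\|(D_{\Gamma^c}-aI)^{-1}\|\le\pi/8<1/2.$$
By Lemma 2.1 the block $\hat A_{\Gamma',\Gamma^c}$ lies within $2^{-m}$ of a matrix of rank at most $m\delta$. Take $m=\lceil\log_2(b/\eta)\rceil$. Then $\hat A_{\Gamma,\Gamma^c}$ lies within $\eta$ of a matrix of rank at most
$$\Delta=bm\delta\le c\,\delta\log n\,\log(n/\sigma).$$

*Step 3: counting.* Consider the rows of $\hat A_{\mathcal I^c,\mathcal J^c}$ whose indices lie in $\Gamma$. By (6.1) they form a matrix with $|\Gamma\setminus\mathcal I|$ singular values exceeding $\eta$. By Step 2 this matrix lies within $\eta$ of a matrix of rank at most $|\Gamma\setminus\mathcal J|+\Delta$. Hence $|\Gamma\cap\mathcal J|-|\Gamma\cap\mathcal I|\le\Delta$. Applying this also to $\Gamma^c$, we obtain
$$\big|\,|\Gamma\cap\mathcal I|-|\Gamma\cap\mathcal J|\,\big|\le\Delta. \tag{6.2}$$

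*Step 4: the choice of $X$.* The function
$$\phi(l)=|\mathcal I\cap[0,l]|-|\mathcal J\cap[0,l]|,\qquad-1\le l\le n-1,$$
begins and ends at zero and changes by at most one at each step. By (6.2) it stays in $[-\Delta,\Delta]$.

For each integer $v\in(-\Delta,\Delta]$, let $\mathcal I_v$ be the set of its steps from $v-1$ to $v$, and $\mathcal J_v$ the set of its steps from $v$ to $v-1$. These sets partition $\mathcal I\setminus\mathcal J$ and $\mathcal J\setminus\mathcal I$, respectively. The sets $\mathcal I_v$ and $\mathcal J_v$ have equal size and alternate, so Lemma 6.1 provides a unitary matrix $X_v$ for each nonempty pair.

Let $X$ be the direct sum of these matrices and of the identity on $\mathcal I\cap\mathcal J$. Then $X$ is unitary and $\operatorname{dr}(P)\le2\Delta$. □

**Remark 6.1.** The hard inputs of Theorem 5.1(a) are circulant, and Theorem 6.1 applies to them. Thus for $r\le n^{1-\epsilon}$ the two theorems separate the two kinds of preprocessors of rank $r$ on Toeplitz inputs of nullity $r$ with $\sigma\ge1/3$. To ensure a polynomial condition number, an oblivious preprocessor needs displacement rank $\Omega(r)$, whereas displacement rank zero suffices for one chosen from the input.
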